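\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\KSD}{\mathsf{KSD}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Op}{\mathrm{Op}S}
\newcommand{\jb}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Total Variation Convergence of Stein Variational Gradient Descent on $\R^d$ with Warped Mat\'ern Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

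\begin{document}
\maketitle

\begin{abstract}
We prove that mean-field Stein Variational Gradient Descent (SVGD) on $\R^d$ converges to its target in total variation, in every dimension and from every initial law of finite relative entropy, for a fixed bounded $\mathcal C^2$ kernel. The potential is assumed to be smooth, dissipative and of polynomial growth, which allows all finite Gaussian mixtures. The kernel is a scalar Mat\'ern kernel of integer order, composed with an explicit radial warp and weight that depend only on the growth exponent of the potential. For Lipschitz potentials it is the ordinary Mat\'ern kernel. Its bandwidth must lie below a threshold that depends on the target but not on the initial law or the desired accuracy. For the $N$-particle algorithm with regular i.i.d.\ initialization, in continuous time or with small steps, we deduce that any fixed number of particles converge in total variation to independent samples from the target, at the last iterate, at times $1\ll t\le c\log N$. The proof shows that entropy dissipation pays for the deformation of space around most trajectories, including the deformation caused by the tails. We obtain no rate in $t$.
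\end{abstract}

\section{Introduction}

Stein Variational Gradient Descent \citep{LW16} approximates a density $\pi\propto e^{-V}$ on $\R^d$ by moving particles along the vector field
\begin{equation}\label{eq:field}
v[\mu](x)\coloneqq\int\big(\nabla_2\kk(x,y)-\kk(x,y)\nabla V(y)\big)\,\mu(\dd y),
\end{equation}
where $\kk$ is a positive-definite kernel. If $\mu^N(t)$ denotes the empirical measure of $x_1(t),\dots,x_N(t)$, the algorithm with step size $\eta>0$ and its continuous-time version are
\begin{equation}\label{eq:particles}
x_i(t+\eta)=x_i(t)+\eta\,v[\mu^N(t)](x_i(t)),\qquad\qquad \dot x_i(t)=v[\mu^N(t)](x_i(t)).
\end{equation}
The corresponding mean-field flow and its entropy balance \citep{L17,LLN19} are
\begin{equation}\label{eq:mf}
\partial_t\mu_t+\dv(\mu_t\,v[\mu_t])=0,\qquad\qquad \frac{\dd}{\dd t}\KL(\mu_t\|\pi)=-\KSD^2(\mu_t\|\pi),
\end{equation}
where $\KSD$ is the kernelized Stein discrepancy.

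\citet{BBG25} found a version of this balance for the joint law of the $N$ particles. It gives $\KSD$ bounds of order $N^{-1/2}$, and they used it to argue that time-averaged SVGD particles behave like independent samples from $\pi$ in Wasserstein distance. These conclusions concern weak topologies. A Markov chain sampler is normally held to a higher standard: its output should be close to $\pi$ in total variation, so that no test can tell it from an exact sample. This paper asks whether deterministic SVGD on $\R^d$ can meet that standard.

\textbf{Challenges for strong convergence:} For a $\mathcal C^2$ kernel, $\KSD$ is at best a negative Sobolev norm of $\mu_t-\pi$, and there is no diffusion. Nothing in \eqref{eq:mf} visibly prevents the flow from stretching $\mu_t$ into ever thinner filaments, which would give weak convergence without strong convergence. With a Mat\'ern kernel, the scales that have relaxed by time $t$ are those above a negative power of $t$. To rule out filaments, the strain accumulated along trajectories should therefore be $o(\log t)$. The direct consequence of \eqref{eq:mf} is only $O(\sqrt t)$.

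Euclidean space adds a second difficulty. A disturbance in a region of density $\epsilon$ creates velocities of order $\epsilon$ but dissipates entropy at rate $\epsilon^2$. Tails can thus stay active for a very long time at almost no cost, and the nonlocal kernel transmits their motion to the bulk. The linearized dynamics has no spectral gap, because relaxation is slow both at high frequencies and far from the origin.

\textbf{Our contributions:} Theorem~\ref{thm:main} shows that $\|\mu_t-\pi\|_{\TV}\to0$ whenever $\KL(\mu_0\|\pi)<\infty$. The initial law may be far from $\pi$, discontinuous, or zero on open sets. The targets are those of Assumption~\ref{ass:V}, whose tails may be exponential, Gaussian or lighter, and which need not be log-concave. The dynamics is \eqref{eq:mf} with the scalar kernel \eqref{eq:kernel} at a sufficiently small fixed bandwidth. It involves no noise, preconditioning or time averaging.

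Each of the two difficulties has its own estimate. Proposition~\ref{prop:low} treats the tails. It shows that the smooth part of the velocity field in any ball is \emph{integrable} in time, whereas \eqref{eq:mf} gives only square integrability. Its main input is a maximum principle for the linearized SVGD operator, which is not a Markov generator. Proposition~\ref{prop:good} treats small scales. It follows the local frequency content of $\mu_t-\pi$ along a single trajectory and charges the nonlinear interactions to the nearby entropy dissipation. Total dissipation is finite, so most trajectories eventually have almost nothing left to pay, and the flow around them has vanishing distortion.

Theorem~\ref{thm:particles} transfers the result to both systems in \eqref{eq:particles}, using the joint-density computation of \citet{BBG25}. For regular i.i.d.\ initialization, $\eta\le N^{-1/2}$ and $1\ll t\le c\log N$, any fixed number of particles are asymptotically i.i.d.\ with law $\pi$ in total variation.

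\textbf{Past works:} Weak convergence and $\KSD$ bounds for mean-field SVGD are due to \citet{L17,LLN19,K20,SSR22}. Finite-particle $\KSD$ rates were obtained by \citet{SM23} and \citet{BBG25}, and under weaker assumptions by \citet{LGLN26}. \citet{BBK26} prove uniform-in-time propagation of chaos in weak metrics, in time-averaged form for general kernels. \citet{TdH26} prove last-iterate Wasserstein consistency for a kernel built from the Langevin generator of the target.

Two works on strong convergence are closest to ours. \citet{CCCF26} prove polynomial $L^2$ rates for Riesz-type kernels on the torus, starting from smooth densities that are already close to the target. \citet{CSW24} prove global exponential convergence on $\R^d$, through the Stein log-Sobolev inequality proposed by \citet{DNS23}, for kernels that have a Coulomb singularity and are weighted by the target. The singularity prevents their direct use in \eqref{eq:particles}. Both works give rates, which we do not. Other strong guarantees use a bilinear kernel and Gaussian laws \citep{LGBP23}, the inverse Langevin generator \citep{C20}, a vanishing bandwidth \citep{CSW26}, a regularized update \citep{HBBG26}, or added noise \citep{BK26}. We know of no earlier global strong convergence theorem on $\R^d$ for non-Gaussian targets and a fixed $\mathcal C^2$ kernel that is free of assumptions on the trajectory.

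Our tools include the paraproduct decomposition of \citet{B81}, the maximal functions of \citet{P75}, and weighted resolvent estimates in the manner of \citet{CT73}. The idea of proving regularity along most trajectories from an integrated bound appears, for other equations, in \citet{CDL08} and \citet{V10}.

\textbf{Notation:} We write $\jb{x}=(1+|x|^2)^{1/2}$, $B_R=B(0,R)$, and $\mu(\psi)=\jb{\mu,\psi}=\int\psi\,\dd\mu$. Measures are identified with their densities, and $\|\mu-\pi\|_{\TV}=\int(\mu-\pi)_+$. The space $\mathcal C_b^\infty$ consists of functions whose derivatives of all orders $\ge0$ are bounded. We denote by $\Op^{a}$ the pseudodifferential operators whose symbols satisfy $|\partial_x^\alpha\partial_\xi^\beta p|\le C_{\alpha\beta}\jb{\xi}^{a-|\beta|}$, and we use their standard calculus \citep[Chapter VI]{S93}. Constants $C$ may change from line to line and may depend on $d$.

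\section{Mean-Field Convergence in Total Variation}

\begin{assumption}\label{ass:V}
The potential $V$ is smooth, and for some $q\ge0$ the following hold.
\begin{itemize}
\item[(a)] Growth: $|\partial^\alpha V(x)|\le C_\alpha\jb{x}^{q|\alpha|}$ for every multi-index $\alpha\neq0$.
\item[(b)] Dissipativity: $\liminf_{|x|\to\infty}x\cdot\nabla V(x)/|x|^{q+1}>0$.
\end{itemize}
\end{assumption}

Fix an integer $s>d/2+1$ and put $m=s-1$, so that $2m\ge d+1$. Let $\Psi_\sigma$ be the Mat\'ern function with Fourier transform $(1+\sigma^2|\xi|^2)^{-s}$. Our kernel is
\begin{equation}\label{eq:kernel}
\kk(x,y)\coloneqq\jb{x}^{-q}\jb{y}^{-q}\,\Psi_\sigma\big(W(x)-W(y)\big),\qquad W(x)\coloneqq\jb{x}^qx .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:V} hold. There is $\sigma_0>0$, depending only on $V,q,d,s$, with the following property. If $0<\sigma\le\sigma_0$ and $\KL(\mu_0\|\pi)<\infty$, then the solution of \eqref{eq:mf} with kernel \eqref{eq:kernel} satisfies
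\[
\lim_{t\to\infty}\|\mu_t-\pi\|_{\TV}=0 .
\]
\end{theorem}

\begin{remark}[Examples]
The case $q=0$ covers smooth targets with exponential tails, such as products of logistic laws, and then \eqref{eq:kernel} is the usual Mat\'ern kernel. The case $q=1$ covers all finite mixtures of nondegenerate Gaussians, and logistic regression posteriors with Gaussian priors. A polynomial $V$ of degree $p$ whose leading homogeneous part is positive away from the origin satisfies the assumption with $q=p-1$. Warping a stationary kernel is a standard construction \citep{SG92}. Here it makes the kernel's local length scale $\sigma\jb{x}^{-q}$ smaller than the distance over which $\pi$ changes by a constant factor.
\end{remark}

\begin{remark}[Scope]
The theorem does not cover the Gaussian kernel, large bandwidths, or an unwarped kernel when $q>0$. It does not assert that $\KL(\mu_t\|\pi)\to0$, since our argument allows a vanishing amount of mass to carry entropy. It also gives no rate.
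\end{remark}

Total variation and relative entropy are unchanged by a change of variables, so we work in the coordinate $W(x)$. \emph{In the rest of this section and in the appendix, $x$, $V$, $\pi$, $\mu_t$ and $v$ refer to that coordinate.} Let $K=(1-\sigma^2\Delta)^{-s}$ be convolution with $\Psi_\sigma$. Fix $0\le\chi_0\in\mathcal C_c^\infty$ with $\pi(\chi_0)=1$, and set
\[
\delta(t)\coloneqq\KSD(\mu_t\|\pi),\qquad c(t)\coloneqq\mu_t(\chi_0),\qquad g_t\coloneqq\mu_t-c(t)\pi,\qquad v_t\coloneqq v[\mu_t].
\]

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:V}, in the new coordinate we have
\[
v[\mu]=-MK\D\mu,\qquad \KSD^2(\mu\|\pi)=\jb{\LL\mu,\mu},\qquad \D\coloneqq M(\nabla+\nabla V),\qquad\LL\coloneqq\D^*K\D,
\]
for a symmetric matrix field $M$, and the following hold.
\begin{itemize}
\item[(a)] $\nabla V,M\in\mathcal C_b^\infty$ and $\liminf_{|x|\to\infty} x\cdot\nabla V/|x|>0$. Also $M\succeq I$, $\nabla M\to0$ at infinity, and $x$ is an eigenvector of $M(x)$.
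\item[(b)] $v[\mu]=\int \mathsf b(\cdot,y)\mu(\dd y)$, where $\mathsf b$ and its first derivatives are bounded and Lipschitz. Hence \eqref{eq:mf} has a unique global solution, which is transported by $\mathcal C^1$ diffeomorphisms $X_{t',t}$.
\item[(c)] $\|\Phi\|_{H^{-m}}^2\le C\jb{\LL\Phi,\Phi}+C|\jb{\Phi,\chi_0}|^2$ for all $\Phi\in H^{-m}$.
\item[(d)] If $\KL(\mu_0\|\pi)<\infty$, then $\int_0^\infty\delta^2\,\dd t<\infty$, $\sup_t\mu_t(|x|)<\infty$, $\delta(t)\to0$, $c(t)\to1$, and $\|g_t\|_{H^{-m}}+\|v_t\|_{H^s}\le C\delta(t)$.
\end{itemize}
\end{lemma}

The lemma is proved in Appendix~\ref{app:basic}. The next two propositions, proved in Appendices~\ref{app:low} and~\ref{app:good}, are stated under the hypotheses of Theorem~\ref{thm:main}. Let $\mathcal E$ be the Fr\'echet space of smooth functions $\psi$ for which all the norms $\|\psi\|_{(k)}\coloneqq\max_{|\alpha|\le k}\sup_xe^{|x|/(2\sigma)}|\partial^\alpha\psi(x)|$ are finite.

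\begin{proposition}[Smooth observables]\label{prop:low}
There are $k\in\mathbb N$ and $C<\infty$ such that $\int_0^\infty|g_t(\psi)|\,\dd t\le C\|\psi\|_{(k)}$ for all $\psi\in\mathcal E$.
\end{proposition}

Fix a smooth probability density $\varphi$ supported in $B_{1/2}$, and let $\varphi_r=r^{-d}\varphi(\cdot/r)$.

\begin{proposition}[Typical trajectories]\label{prop:good}
For every $\epsilon>0$ there are $t_0$ and a Borel set $\mathcal G$ with $\mu_{t_0}(\mathcal G)\ge1-\epsilon$ such that the following hold for each $z\in\mathcal G$, with $X_t\coloneqq X_{t_0,t}$ and $r(t)\coloneqq(1+t-t_0)^{-1/(2m)}$.
\begin{itemize}
\item[(a)] As $t\to\infty$, uniformly over those $z'$ with $|X_t(z')-X_t(z)|\le r(t)/2$,
\[
|z'-z|+\big|\log\det\nabla X_t(z')-\log\det\nabla X_t(z)\big|\to0.
\]
\item[(b)] $(\varphi_{r(t)}*\mu_t)(X_t(z))/\pi(X_t(z))\to1$ as $t\to\infty$.
\end{itemize}
\end{proposition}

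Part (a) says that the flow creates no oscillation below the scale $r(t)$. Part (b) says that $\mu_t$ is correct at that scale. Together they give the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\epsilon>0$ and take $t_0,\mathcal G$ from Proposition~\ref{prop:good}. Choose a continuous positive probability density $\tilde\mu_{t_0}$ with $\|\tilde\mu_{t_0}-\mu_{t_0}\|_{L^1}\le\epsilon$, and let $\tilde\mu_t$ be its image under $X_t$. Then $\|\tilde\mu_t-\mu_t\|_{L^1}\le\epsilon$ for all $t\ge t_0$.

Since $\tilde\mu_t(X_t(z'))=\tilde\mu_{t_0}(z')/\det\nabla X_t(z')$, part (a) shows that $(\varphi_{r(t)}*\tilde\mu_t)/\tilde\mu_t$ tends to $1$ along every trajectory started in $\mathcal G$. By (b) and Fatou's lemma, the sets
\[
A_t\coloneqq\big\{|\varphi_{r(t)}*\tilde\mu_t-\tilde\mu_t|\le\epsilon\tilde\mu_t\big\}\cap\big\{|\varphi_{r(t)}*\mu_t-\pi|\le\epsilon\pi\big\}
\]
satisfy $\limsup_t\mu_t(A_t^c)\le\epsilon$. Now write
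\[
\mu_t-\pi=(\mu_t-\tilde\mu_t)+(\tilde\mu_t-\varphi_{r(t)}*\tilde\mu_t)+\varphi_{r(t)}*(\tilde\mu_t-\mu_t)+(\varphi_{r(t)}*\mu_t-\pi).
\]
Each term has $L^1(A_t)$ norm at most $\epsilon$. Therefore $\limsup_t\int(\mu_t-\pi)_+\le5\epsilon$, and $\epsilon$ was arbitrary.
\end{proof}

\section{Finite-Particle Convergence and Propagation of Chaos}

We now return to the particle systems \eqref{eq:particles}. We use $\eta=0$ to denote continuous time. When $\eta>0$, times are understood to be multiples of $\eta$. Let $p^N_k(t)$ be the law of $(x_1(t),\dots,x_k(t))$.

\begin{assumption}\label{ass:init}
The initial particles are i.i.d.\ with a positive $\mathcal C^1$ density $\mu_0$ that has moments of all orders, and $|\nabla\log\mu_0|$ grows at most polynomially.
\end{assumption}

Every nondegenerate Gaussian initialization is admissible.

\begin{theorem}\label{thm:particles}
Let Assumptions~\ref{ass:V} and~\ref{ass:init} hold, and use the kernel \eqref{eq:kernel} with $\sigma\le\sigma_0$. There are $C,\eta_0>0$ such that for all $0\le\eta\le\eta_0$, $t\ge0$ and $k\le N$,
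\[
\|p^N_k(t)-\pi^{\otimes k}\|_{\TV}\le k\,\|\mu_t-\pi\|_{\TV}+C\sqrt k\,e^{Ct}\big(N^{-1/2}+\eta\big)^{1/2}.
\]
Consequently, if $\eta_N\le N^{-1/2}$, $t_N\to\infty$ and $t_N\le(\log N)/(5C)$, then for every fixed $k$,
\[
\lim_{N\to\infty}\|p^N_k(t_N)-\pi^{\otimes k}\|_{\TV}=0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:particles}.

\begin{remark}
The particles $x_1(t_N),\dots,x_k(t_N)$ can thus be coupled to $k$ independent exact samples so that they coincide with probability tending to one. Compared with \citet[Theorem 2 and Proposition 1]{BBG25}, this replaces weak or Wasserstein convergence of time averages by total variation convergence of the last iterate. Their results allow other kernels and times of order $N$. The finite-time comparison with $\mu_t$ uses standard ideas, and the new ingredient is Theorem~\ref{thm:main}.
\end{remark}

\appendix
\section{Proofs}

We use the following standard properties of the Mat\'ern function. Since $2s\ge d+3$, the derivatives of $\Psi_1$ of order at most two are bounded and Lipschitz. It is smooth away from the origin, with all derivatives $O(e^{-3|z|/4})$ at infinity. Finally, $\int|\partial^\alpha\Psi_1|e^{|z|/2}\dd z<\infty$ for $|\alpha|\le2s-1$.

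\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

In this proof only, $x_\circ$ and $V_\circ$ denote the original coordinate and potential, so $x=W(x_\circ)$. We have $\nabla W=\jb{x_\circ}^qM$ with $M=I+q\,x_\circ x_\circ^\top/\jb{x_\circ}^2$. The vector fields in the reproducing kernel Hilbert space of \eqref{eq:kernel} are $\jb{x_\circ}^{-q}\,u\circ W$, with squared norm $\jb{K^{-1}u,u}$. The map $W$ pushes such a field forward to $Mu$.

The Stein operator $w\mapsto\pi^{-1}\dv(\pi w)$ commutes with push-forward, and $\pi^{-1}\dv(\pi Mu)=-\D^*u$. The field \eqref{eq:field} is the Riesz representative of the functional $u\mapsto-\mu(\D^*u)$, and $\KSD$ is its norm. This gives the two formulas.

(a) The new potential is $V=V_\circ+\log\det\nabla W$, and $\nabla_x=\jb{x_\circ}^{-q}M^{-1}\nabla_{x_\circ}$. Each derivative in $x$ thus brings a factor $\jb{x_\circ}^{-q}$, which gives the bounds. The gradients of $M$ and $\log\det\nabla W$ vanish at infinity. The vector $x$ is parallel to $x_\circ$, so it is an eigenvector of $M$ with eigenvalue in $[1,1+q]$. The lower bound now follows from Assumption~\ref{ass:V}(b).

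(b) Here $\mathsf b(x,y)=M(x)\pi(y)^{-1}\dv_y\big(\pi(y)\Psi_\sigma(x-y)M(y)\big)$, which has the stated regularity. Well-posedness for bounded Lipschitz interactions is classical \citep{S91}.

(c) Since $\D(\pi\phi)=\pi M\nabla\phi$, the operator $\D^*\D$ on $L^2(\dd x)$ is unitarily equivalent to
\begin{equation}\label{eq:A}
A\phi\coloneqq\pi^{-1}\D^*\D(\pi\phi)=-\pi^{-2}\dv(\pi^2M^2\nabla\phi)
\end{equation}
on $L^2(\pi^2)$. The condition $\liminf x\cdot\nabla V/|x|>0$ implies a Poincar\'e inequality for $\pi^2$ \citep{BBCG08}. Hence $\D^*\D$ has kernel $\R\pi$ and a spectral gap.

Let $\psi\in H^m$. The function $\psi-\pi(\psi)\chi_0$ is orthogonal to $\pi$. By the gap and elliptic regularity, it equals $\D^*\D h$ with $\|h\|_{H^{m+2}}\le C\|\psi\|_{H^m}$. Thus
\[
|\jb{\Phi,\psi}|\le C\big(\|\D\Phi\|_{H^{-s}}+|\jb{\Phi,\chi_0}|\big)\|\psi\|_{H^m},
\]
which is the claim.

(d) Along a trajectory, $\log(\mu_t/\pi)$ has the bounded derivative $-\pi^{-1}\dv(\pi v_t)$. Integrating against $\mu_0$ gives the entropy balance in \eqref{eq:mf}, and so $\int\delta^2<\infty$. The first moments are bounded because the entropy is bounded and $\pi$ has an exponential moment.

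Next, $\delta^2$ is the integral of a bounded Lipschitz function against $\mu_t\otimes\mu_t$, and $v_t$ is bounded. So $\delta^2$ is Lipschitz in $t$, and it must tend to zero. Finite measures belong to $H^{-m}$, and $\D\pi=0$, $g_t(\chi_0)=0$. Hence (c) gives $\|g_t\|_{H^{-m}}\le C\delta\to0$, and tightness then forces $c(t)\to1$. The bound on $v_t$ follows from its formula.\qed

\subsection{Proof of Proposition~\ref{prop:low}}\label{app:low}

Define $L\phi\coloneqq\LL(\pi\phi)$. This operator is bounded, self-adjoint and nonnegative on $L^2(\pi)$, and bounded on each $\mathcal C_b^k$. For $\phi\in\mathcal C_b^\infty$ we have $\pi(v_t\cdot\nabla\phi)=-\mu_t(L\phi)$, so
\begin{equation}\label{eq:weak}
\frac{\dd}{\dd t}\mu_t(\phi)=-c(t)\,\mu_t(L\phi)+g_t(v_t\cdot\nabla\phi).
\end{equation}
The last term is $O(\delta^2)$ only if the derivatives of $\phi$ stay bounded at infinity. Energy estimates for $L^{-1}$ control $\pi\phi$ and allow $\phi$ to grow exponentially. The next lemma removes this growth. It is where $\sigma_0$ is chosen, and we always require $\sigma_0\le1$ and $\|\nabla V\|_\infty\le1/(2\sigma_0)$.

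\begin{lemma}\label{lem:poisson}
There is $\sigma_0>0$ such that, if $\sigma\le\sigma_0$, $\psi\in\mathcal E$ and $\pi(\psi)=0$, then $L\phi=\psi$ has a solution $\phi\in\mathcal C_b^\infty$.
\end{lemma}

\begin{proof}
In this proof, $C$ is independent of $\sigma$ and $\psi$, while $C_\psi$ may depend on both. Put $[h]_k(x)\coloneqq\|h\|_{\mathcal C^{k,1/2}(B(x,1))}$ and $U_\beta\coloneqq e^{\beta\jb{x}}$.

\emph{Step 1: the local operator.} Let $A$ be as in \eqref{eq:A}. By Lemma~\ref{lem:basic}(a), there are $\beta,a>0$ and a ball $B$ such that $\pi U_{2\beta}$ is bounded and
\begin{equation}\label{eq:lyap}
AU\ge aU-C\mathbf 1_B\qquad\text{for }U\in\{U_\beta,U_{2\beta}\}.
\end{equation}
Let $\nu\propto\pi^2$ be the invariant law of the diffusion generated by $-A$. The drift condition \eqref{eq:lyap} implies $|e^{-tA}F-\nu(F)|\le Ce^{-t/C}U_\beta\sup|F/U_\beta|$ \citep[Theorem 6.1]{MT93}. Integrating in time and applying interior Schauder estimates, we obtain a linear operator $\mathsf G$ with
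\begin{equation}\label{eq:G}
A\mathsf GF=F-\nu(F),\qquad \sup\,[\mathsf GF]_2/U_\beta\le C\sup\,[F]_0/U_\beta .
\end{equation}
The Harnack inequality with a right-hand side and the Schauder estimate \citep[Theorems 8.17, 8.18 and 6.2]{GT} give a constant $C_0$ such that every $h\ge0$ satisfies
\begin{equation}\label{eq:harnack}
[h]_2(y)\le C_0\Big(h(x)+\sup_{|y'-x|\le4}[Ah]_0(y')\Big)\qquad\text{whenever }|x-y|\le1.
\end{equation}
Enlarge $C_0$ so that $\Lambda\coloneqq\log(2C_0)\ge2\beta$, and require $\Lambda+\|\nabla V\|_\infty\le1/(2\sigma_0)$.

\emph{Step 2: the nonlocal perturbation.} We have $\pi^{-1}K^{-1}L=A+E$, where
\[
E\phi\coloneqq\pi^{-1}[K^{-1},\D^*]\,K(\pi M\nabla\phi).
\]
Since $K^{-1}$ is a polynomial of degree $2s$ in $\sigma\nabla$, the commutator is a finite sum of terms $\sigma\,b_{\alpha\gamma}(\sigma\partial)^\alpha\partial^\gamma$. Here $|\alpha|\le2s-1$, $|\gamma|\le1$, and the coefficients $b_{\alpha\gamma}$ are bounded in $\mathcal C_b^\infty$ uniformly in $\sigma$.

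The convolution kernel of $(\sigma\partial)^\alpha K$ has $L^1(e^{|z|/(2\sigma)}\dd z)$ norm at most $C$. Also $[\pi(\cdot-z)/\pi]_0\le Ce^{\|\nabla V\|_\infty|z|}$. Therefore
\begin{equation}\label{eq:E}
[E\phi]_0(x)\le C\sigma\sup_ye^{-\Lambda|x-y|}[\phi]_2(y),\qquad E1=0 .
\end{equation}
Let $F\coloneqq\pi^{-1}K^{-1}\psi$, all of whose derivatives are $O(e^{-\Lambda|x|})$. For small $\sigma$, \eqref{eq:G} and \eqref{eq:E} show that $\phi\mapsto\mathsf G(F-E\phi)$ is a contraction for the norm $\sup[\phi]_2/U_\beta$. Its fixed point satisfies $(A+E)\phi=F-c_F$ for a constant $c_F$, that is, $L\phi=\psi-c_FK\pi$. Integrating against $\pi$ gives $c_F\jb{K\pi,\pi}=0$, so $c_F=0$.

\emph{Step 3: a maximum principle.} Let $\epsilon>0$. The function $\phi-\epsilon U_{2\beta}$ attains its maximum $\mathsf m$ at some point $x_0$. Set
\[
h\coloneqq\mathsf m-\phi+\epsilon U_{2\beta}\ge0,\qquad\Gamma\coloneqq\sup_ye^{-\Lambda|y-x_0|}[h]_2(y)<\infty .
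\]
Then $h(x_0)=0$ and
\begin{equation}\label{eq:h}
Ah=\epsilon(A+E)U_{2\beta}-Eh-F .
\end{equation}
For small $\sigma$, \eqref{eq:lyap} and \eqref{eq:E} give $(A+E)U_{2\beta}\ge\frac a2U_{2\beta}-C\mathbf 1_B$ and $[(A+E)U_{2\beta}]_0\le CU_{2\beta}$. Since $x_0$ minimizes $h$, we have $Ah(x_0)\le0$. Hence \eqref{eq:h} yields
\[
\epsilon U_{2\beta}(x_0)\le C\sigma\Gamma+C_\psi e^{-\Lambda|x_0|}.
\]
We insert this into \eqref{eq:h}, using $U_{2\beta}(y)\le U_{2\beta}(x_0)e^{\Lambda|y-x_0|}$ and $e^{-\Lambda|y|}\le e^{-\Lambda|x_0|}e^{\Lambda|y-x_0|}$. The result is
\[
[Ah]_0(y)\le\Gamma' e^{\Lambda|y-x_0|}\quad\text{for all }y,\qquad\Gamma'\coloneqq C\sigma\Gamma+C_\psi e^{-\Lambda|x_0|}.
\]
Let $\gamma_0\coloneqq h(x_0)=0$, and $\gamma_k\coloneqq e^{-\Lambda k}\sup_{|y-x_0|\le k}[h]_2(y)$ for $k\ge1$. By \eqref{eq:harnack}, $\gamma_{k+1}\le\frac12(\gamma_k+e^{4\Lambda}\Gamma')$. Thus $\Gamma\le e^{5\Lambda}\Gamma'$.

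For small $\sigma$, the term $C\sigma\Gamma$ can be absorbed, leaving $\Gamma\le C_\psi e^{-\Lambda|x_0|}$. It follows that $h(0)\le e^{\Lambda|x_0|}\Gamma\le C_\psi$, and so $\mathsf m\le\phi(0)+C_\psi$ uniformly in $\epsilon$. Letting $\epsilon\to0$ bounds $\phi$ from above. The same argument applies to $-\phi$.

Finally, $\Psi_\sigma$ decays faster than $\pi(y)/\pi(x)$ grows, so $\pi^{-1}K\pi\in\Op^{-2s}$ and $E\in\Op^1$. Thus $A+E$ is uniformly elliptic of order two. Since $\phi$ is bounded and $F\in\mathcal C_b^\infty$, a parametrix gives $\phi\in\mathcal C_b^\infty$.
\end{proof}

From now on $\sigma$ is fixed, and constants may depend on it. The next lemma expresses the fact that the dynamics near a point $x$ runs on the time scale $1/\pi(x)$.

\begin{lemma}\label{lem:semigroup}
Let $\psi$ be as in Lemma~\ref{lem:poisson}, and let $\psi_t\coloneqq e^{-tL}\psi$. For every $\alpha\ne0$,
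\[
|\partial^\alpha\psi_t(x)|\le C_{\alpha,\psi}\,\frac{\pi(x)}{(1+t\pi(x))^2}.
\]
\end{lemma}

\begin{proof}
Let $\phi$ be given by Lemma~\ref{lem:poisson}. For $z\neq0$ with $\operatorname{Re}z\ge-|\operatorname{Im}z|$, put $h_z\coloneqq z(z+L)^{-1}\phi$. By the spectral theorem, $h_z$ is bounded in $L^2(\pi)$ uniformly in $z$. Hence the numbers $\beta_z\coloneqq\pi(h_z\chi_0)$ are bounded. Iterating the identity
\begin{equation}\label{eq:hz}
h_z=\phi-z^{-1}\LL(\pi h_z)
\end{equation}
shows that $h_z\in\mathcal C_b^\infty$ for each $z$. Thus $\Phi_z\coloneqq\pi(h_z-\beta_z)$ is a Schwartz function, and
\[
(z/\pi+\LL)\Phi_z=z(\phi-\beta_z),\qquad\jb{\Phi_z,\chi_0}=0 .
\]
We claim that
\begin{equation}\label{eq:claim}
\|\Phi_z\|_{\mathcal C_b^k}\le C_k|z|\qquad\text{for every }k.
\end{equation}
Let $\mathcal N(\Phi)^2\coloneqq|z|\int|\Phi|^2/\pi+\|\Phi\|_{H^{-m}}^2$. By Lemma~\ref{lem:basic}(c) and the restriction on $z$,
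\begin{equation}\label{eq:coercive}
\mathcal N(\Phi)^2\le C|\jb{(z/\pi+\LL)\Phi,\bar\Phi}|+C|\jb{\Phi,\chi_0}|^2 .
\end{equation}
Fix $x_0$, and let $\varrho(x)=\jb{\epsilon(x-x_0)}^{-d}$ and $\Phi=\varrho\,\Phi_z$. Every derivative of $\varrho$ of positive order is $O(\epsilon\varrho)$. So $T\coloneqq\varrho\LL\varrho^{-1}-\LL$ is $O(\epsilon)$ in $\Op^{-2m-1}$, uniformly in $x_0$. Moreover,
\[
(z/\pi+\LL)\Phi=z\varrho(\phi-\beta_z)-T\Phi,\qquad|\jb{\Phi,\chi_0}|=|\jb{\Phi,(1-\varrho(0)/\varrho)\chi_0}|\le C\epsilon\|\Phi\|_{H^{-m}}.
\]
For a small fixed $\epsilon$, \eqref{eq:coercive} gives $\mathcal N(\Phi)\le C|z|\,\|\varrho(\phi-\beta_z)\|_{H^m}\le C|z|$.

Now differentiate the equation for $\Phi$ and apply \eqref{eq:coercive} to $\partial^\alpha\Phi$. Three kinds of additional terms appear.
\begin{itemize}
\item The terms $\partial^\alpha T\Phi$ and $[\partial^\alpha,\LL]\Phi$ have $H^m$ norm at most $C\|\Phi\|_{H^{|\alpha|-1-m}}$.
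\item The term $z[\partial^\alpha,1/\pi]\Phi$ is pointwise at most $C|z|\pi^{-1}\sum_{|\gamma|<|\alpha|}|\partial^\gamma\Phi|$.
\item The normalization satisfies $|\jb{\partial^\alpha\Phi,\chi_0}|\le C\|\Phi\|_{H^{-m}}$.
\end{itemize}
Hence $\mathcal N(\partial^\alpha\Phi)\le C|z|+C\sum_{|\gamma|<|\alpha|}\mathcal N(\partial^\gamma\Phi)$. Induction on $|\alpha|$ and Sobolev embedding near $x_0$ prove \eqref{eq:claim}.

It follows that $|\partial^\alpha h_z|\le C|z|/\pi$ for $\alpha\ne0$. Since $\LL(\pi h_z)=\LL\Phi_z$, \eqref{eq:hz} and \eqref{eq:claim} also show that $h_z$ is bounded in every $\mathcal C_b^k$, uniformly in $z$. Using \eqref{eq:hz} again, together with $\pi^{-1}\LL\pi\in\Op^{-2m}$, we get $|\partial^\alpha(\phi-h_z)|\le C\pi/|z|$.

The function $\psi_t$ is the inverse Laplace transform of $(z+L)^{-1}\psi=\phi-h_z$. Take the contour formed by the rays $\operatorname{Re}z=-|\operatorname{Im}z|$, $|z|\ge1/t$, and the arc of $|z|=1/t$ that joins them through the positive axis. The last bound gives $|\partial^\alpha\psi_t|\le C\pi$. The term $\phi$ does not depend on $z$ and integrates to zero, so the bound on $\partial^\alpha h_z$ gives $|\partial^\alpha\psi_t|\le C/(t^2\pi)$. The two estimates together prove the lemma.
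\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Choose $t_1$ so that $c(t)\in[\frac12,2]$ for $t\ge t_1$. Since $g_t(\psi)=\mu_t(\psi-\pi(\psi)\chi_0)$, we may assume $\pi(\psi)=0$ and estimate $\mu_t(\psi)$. Let $\mathsf t(t)=\int_{t_1}^tc$. By \eqref{eq:weak},
\[
\mu_t(\psi)=\mu_{t_1}(\psi_{\mathsf t(t)})+\int_{t_1}^tg_{t'}\big(v_{t'}\cdot\nabla\psi_{\mathsf t(t)-\mathsf t(t')}\big)\,\dd t' .
\]
The bound in Lemma~\ref{lem:semigroup} has the same time integral at every point $x$. Therefore $\int_0^\infty|\psi_t(x)-\psi_t(0)|\,\dd t\le C|x|$. Since $\pi(\psi_t)=0$ and both $\mu_{t_1}$ and $\pi$ have first moments, the first term is integrable in $t$.

For the second term, take translates $(\chi_a)_{a\in\mathbb Z^d}$ of a smooth compactly supported function with $\sum_a\chi_a^2=1$. The function $\pi$ is comparable to $\pi(a)$ on the support of $\chi_a$, so
\[
\int_0^\infty|g_{t'}(v_{t'}\cdot\nabla\psi_t)|\,\dd t\le C\sum_a\|\chi_ag_{t'}\|_{H^{-m}}\|\chi_av_{t'}\|_{H^m}\int_0^\infty\frac{\pi(a)\,\dd t}{(1+t\pi(a))^2}\le C\delta(t')^2 .
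\]
This is integrable in $t'$. Thus $\psi\mapsto\int_0^\infty|g_t(\psi)|\,\dd t$ is a finite seminorm on $\mathcal E$. It is lower semicontinuous by Fatou's lemma, hence continuous by Baire's theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:good}}\label{app:good}

\paragraph{Localization.} Choose $R$ with $\sup_t\mu_t(B_R^c)\le\epsilon/2$, and restrict to $t\ge t_1$, with $t_1$ as above. Constants may now depend on $R$ and on the solution, but not on the time $t_0$ chosen later. Take $\chi_1\in\mathcal C_c^\infty(B_{R+4})$ equal to one on $B_{R+3}$, and $0\le\chi\in\mathcal C_c^\infty$ equal to one on $B_{R+5}$. Define
\[
f\coloneqq\chi g,\qquad u\coloneqq\chi_1v,\qquad Q\coloneqq-\chi_1MK\D\in\Op^{-2m-1},\qquad\mathcal P\coloneqq\dv(\pi Q\,\cdot)\in\Op^{-2m}.
\]
Then $u=Qf+u^{\rm far}$, where $u^{\rm far}\coloneqq Q((1-\chi)g)$. The principal symbol of $\mathcal P$ is $\chi_1\pi|M\xi|^2(1+\sigma^2|\xi|^2)^{-s}$.

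\begin{lemma}\label{lem:local}
Let $F\coloneqq\partial_tf+\dv(fu)+c\,\mathcal Pf$. There are $k_0\in\mathbb N$ and an integrable function $\zeta$ on $[t_1,\infty)$ such that
\[
\delta^2+\|f\|_{H^{-k_0}}+\|\partial_tf\|_{H^{-k_0}}+\|u^{\rm far}\|_{\mathcal C^2}+\|F\|_{H^{-k_0}}+\|F\|_{\mathcal C^1(B_{R+3})}\le\zeta .
\]
\end{lemma}

\begin{proof}
Expand $f$ in a Fourier series on a cube containing the support of $\chi$. By Proposition~\ref{prop:low}, the $L^1(\dd t)$ norms of the coefficients grow at most polynomially. So $\|f\|_{H^{-k_0}}$ is integrable for large $k_0$.

For $\psi\in\mathcal C_c^\infty$ we have $L\psi\in\mathcal E$ and $\mu_t(L\psi)=g_t(L\psi)$. By \eqref{eq:weak} and Proposition~\ref{prop:low}, $\frac{\dd}{\dd t}\mu_t(\psi)$ is integrable, with a bound that involves finitely many derivatives of $\psi$ when its support is fixed. This handles $\dot c$, and then $\partial_tf$ by the same Fourier argument.

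The supports of $\chi_1$ and $1-\chi$ are separated. Each derivative $\partial^\alpha u^{\rm far}(x)$ therefore has the form $g(\psi_{x,\alpha})$, with $\psi_{x,\alpha}$ bounded in $\mathcal E$ uniformly in $x$. Hence every $W^{k,1}$ norm of $u^{\rm far}$ is integrable in time, and so is its $\mathcal C^2$ norm.

Finally, $\|fu\|_{H^{-m}}\le C\delta^2$ because $H^m$ is an algebra. On $B_{R+3}$, the continuity equation gives $F=-c\dv(\pi u^{\rm far})-\dot c\,\pi$. These two facts bound $F$.
\end{proof}

\paragraph{Local frequency envelopes.} Let $(P_j)_{j\ge0}$ be Littlewood--Paley projections, where $P_j$ is supported in $2^{j-1}\le|\xi|\le2^{j+1}$ for $j\ge1$. Write $f_j=P_jf$, $u_j=P_ju$, and $\lambda_j\coloneqq2^{-2mj}$. The number $\lambda_j$ is the linear relaxation rate at frequency $2^j$.

For $j\ge1$, use a smooth partition of unity to split $P_j=\sum_\omega P_{j\omega}$ into frequency boxes of side $O(\vartheta2^j)$ centered at $2^j\omega$. Here $\omega$ ranges over a finite subset of $\vartheta\mathbb Z^d$, and the small constant $\vartheta$ is fixed in the proof of Lemma~\ref{lem:shell}. We leave $P_0$ unsplit. Put $f_{j\omega}=P_{j\omega}f$ and $J\coloneqq k_0+d+m+3$, and define
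\[
\varpi_j(x)\coloneqq\jb{\vartheta2^jx}^{-J},\qquad w_j(x)\coloneqq2^{jd}\jb{2^jx}^{-d-1},
\]
\[
e_j(x)\coloneqq\max_\omega\sup_y\varpi_j(y-x)|f_{j\omega}(y)|,\qquad b_j(x)\coloneqq2^j\sup_y\varpi_j(y-x)|u_j(y)|,
\]
\[
\bar e_j\coloneqq\sum_i2^{-(2m+3)|i-j|}e_i,\qquad\theta_j\coloneqq\lambda_je_j^2+\lambda_j^{-1}b_j^2,\qquad\Theta_j\coloneqq\sum_i2^{-|i-j|/2}\,w_j*\theta_i .
\]
Thus $e_j$, $b_j$ and $\Theta_j$ measure the density fluctuation, the strain and the entropy dissipation near $x$ at scale $2^{-j}$. We collect the estimates that we need.

First, $|f_j|\le Ce_j$ and $|\nabla^ku_j|\le C_k2^{(k-1)j}b_j$. The inequality $\jb{a+b}\le\sqrt2\jb a\jb b$ gives
\begin{equation}\label{eq:slow}
\begin{gathered}
e_j(y)\le C\jb{2^j(y-x)}^Je_j(x),\qquad b_j(y)\le C\jb{2^j(y-x)}^Jb_j(x),\\
\Theta_j(y)\le C\jb{2^j(y-x)}^{d+1}\Theta_j(x).
\end{gathered}
\end{equation}
Peetre's maximal inequality states that $\|e_j\|_{L^2}\le C\|f_j\|_{L^2}$ and $\|b_j\|_{L^2}\le C2^j\|u_j\|_{L^2}$. Hence
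\begin{equation}\label{eq:total}
\sum_j\int\Theta_j\,\dd x\le C\big(\|f\|^2_{H^{-m}}+\|u\|_{H^s}^2\big)\le C\delta^2 .
\end{equation}
By \eqref{eq:slow}, $\theta_i\le C2^{d(i-j)_+}w_j*\theta_i$ for all $i,j$. Also $w_i\le2^{d(i-j)}w_j$ for $i\ge j$. Since $2m\ge d+1$, it follows that
\begin{equation}\label{eq:high}
\Theta_i\le2^{(d+1/2)(i-j)}\Theta_j,\qquad\lambda_ie_i+b_i\le C2^{-(i-j)/4}\sqrt{\lambda_j\Theta_j}\qquad(i\ge j).
\end{equation}
The definition of $\theta_j$ gives, for all $i$ and $l$,
\begin{equation}\label{eq:product}
e_ib_l\le2^{m(i-l)}(\theta_i+\theta_l).
\end{equation}

Finally, if $T\in\Op^a$, the usual kernel bounds give $|Tf_i|\le C2^{ai}e_i$. For every real $k$, the operators $2^{kj}P_j$ and $2^{kj}P_{j\omega}$ are bounded in $\Op^k$ uniformly in $j$. So $2^{kj}P_jQ$ and $2^{kj}[P_{j\omega},\mathcal P]$ are bounded in $\Op^{k-2m-1}$. Apply these to $f_i$, taking $k$ large and positive if $i\le j$, and large and negative otherwise. Summing over $i$ and using \eqref{eq:slow}, we obtain
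\begin{equation}\label{eq:psido}
b_j\le C\lambda_j\bar e_j+C2^{-j}\zeta,\qquad\varpi_j(y-x)\,\big|[P_{j\omega},\mathcal P]f(y)\big|\le C2^{-j}\lambda_j\bar e_j(x).
\end{equation}

\begin{lemma}\label{lem:shell}
There is $c_0>0$ with the following property. Let $X(t)$ be a trajectory of $v$. For almost every $t$ at which $X(t)\in B_{R+1}$, and for all $j\ge0$,
\[
\frac{\dd}{\dd t}e_j\le-c_0\lambda_je_j+C\bar e_j\sum_{l\le j}b_l+C\Theta_j+C2^{-j}(\lambda_j\bar e_j+\zeta),
\]
where all functions are evaluated at $(t,X(t))$.
\end{lemma}

\begin{proof}
Write $X=X(t)$. The function $t\mapsto e_j(t,X(t))$ is locally Lipschitz. Fix a time at which it is differentiable. If it vanishes there, so does its derivative, and there is nothing to prove. Otherwise choose $\omega$ and $y$ attaining the maximum in its definition. For any $\mathcal C^1$ curve $y(\cdot)$ through $y$, the function $\varpi_j(y(t)-X(t))|f_{j\omega}(t,y(t))|$ touches $e_j$ from below. The two therefore have the same derivative.

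Suppose first that $y\notin B_{R+2}$, so that $\varpi_j(y-X)\le C2^{-Jj}$. Take $\dot y=0$. We have $|f_{j\omega}|+|\partial_tf_{j\omega}|\le C2^{j(k_0+d/2)}\zeta$, $|\nabla\varpi_j|\le C2^j\varpi_j$, and $|\dot X|\le C$. Hence $e_j+|\dot e_j|\le C2^{-j}\zeta$, which suffices. The same argument applies to every $y$ when $j$ is below any fixed $j_0$.

We may thus assume that $y\in B_{R+2}$ and that $j$ is large. Take $\dot y=u^\flat(y)$, where $u^\flat\coloneqq\sum_{l\le j-4}u_l$, and let $\tilde f\coloneqq\sum_{|i-j|\le2}f_i$. Considering Fourier supports, we find
\begin{align*}
(\partial_t+u^\flat\cdot\nabla)f_{j\omega}={}&-c\,\mathcal Pf_{j\omega}-c\,[P_{j\omega},\mathcal P]f+P_{j\omega}F\\
&-\big(P_{j\omega}\dv(\tilde fu^\flat)-u^\flat\cdot\nabla f_{j\omega}\big)-\sum_{l>j-4}\ \sum_{i\le l+5}P_{j\omega}\dv(f_iu_l).
\end{align*}
We estimate these terms at $y$, multiplied by $\varpi\coloneqq\varpi_j(y-X)$, and then the derivative of the weight.

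\emph{Damping.} Let $p$ be the symbol of $\mathcal P$. For large $j$, $\operatorname{Re}p(y,2^j\omega)\ge4c_0\lambda_j$, with $c_0>0$ independent of small $\vartheta$. Rescale the frequency box to unit size. Then $p(y,\xi)-p(y,2^j\omega)$ and all its $\xi$-derivatives are $O(\vartheta\lambda_j)$ on a fixed enlargement of the box. So $\mathcal Pf_{j\omega}(y)-p(y,2^j\omega)f_{j\omega}(y)$ is the integral of $f_{j\omega}(y-z)$ against a kernel bounded by $C_1\vartheta\lambda_j(\vartheta2^j)^d\jb{\vartheta2^jz}^{-J-d-1}$. It follows that
\[
\varpi\,|\mathcal Pf_{j\omega}(y)-p(y,2^j\omega)f_{j\omega}(y)|\le C_2\vartheta\lambda_je_j(X),
\]
where $C_1$ and $C_2$ are independent of $\vartheta$. Fix $\vartheta$ so small that $C_2\vartheta\le2c_0$. Since $c(t)\ge1/2$, the term $-c\,\mathcal Pf_{j\omega}$ contributes at most $-c_0\lambda_je_j$ to $\dot e_j$.

\emph{Linear errors.} The commutator is bounded in \eqref{eq:psido}. The kernel $\mathsf h$ of $P_{j\omega}$ has mean zero and decays rapidly at scale $2^{-j}$. Since $y\in B_{R+2}$, Lemma~\ref{lem:local} gives $|P_{j\omega}F(y)|\le C2^{-j}\zeta$.

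\emph{Velocity at frequencies $l>j-4$.} By \eqref{eq:product},
\[
|P_{j\omega}\dv(f_iu_l)|\le C2^{j-l}\,w_j*(e_ib_l)\le C\,2^{j-l}\,2^{m(i-l)}\,2^{(|i-l|+|l-j|)/2}\,\Theta_j .
\]
The sum over $l>j-4$ and $i\le l+5$ is at most $C\Theta_j(y)$. By \eqref{eq:slow}, $\varpi\,\Theta_j(y)\le C\Theta_j(X)$.

\emph{Velocity at lower frequencies.} The bracketed term equals
\[
\int\nabla\mathsf h(y-z)\cdot\big(u^\flat(z)-u^\flat(y)\big)\tilde f(z)\,\dd z.
\]
By the mean value theorem and \eqref{eq:slow}, its product with $\varpi$ is at most $CZ$ in modulus, where
\[
Z\coloneqq\varpi\sum_{|i-j|\le2}\ \sum_{l\le j}e_i(y)b_l(y).
\]

\emph{The moving weight.} We have $|\nabla\varpi_j(y-X)|\le C\varpi\min(2^j,|y-X|^{-1})$. We also have $|u_l(y)-u_l(X)|\le C|y-X|(b_l(y)+b_l(X))$. This follows from the gradient bound if $|y-X|\le2^{-l}$, and from $|u_l|\le2^{-l}b_l$ otherwise. Since $\dot X=u(X)$, the derivative of the weight contributes at most
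\[
CZ+Ce_j(X)\sum_{l\le j}b_l(X)+Ce_j(X)\sum_{l>j}b_l(X).
\]
By \eqref{eq:high}, the last term is at most $C\Theta_j(X)$.

It remains to bound $Z$. If $|y-X|\le2^{-l}$, then \eqref{eq:slow} gives $\varpi e_i(y)b_l(y)\le Ce_i(X)b_l(X)$. If $|y-X|>2^{-l}$, then
\[
\varpi\le C2^{-(J-d-1)(j-l)}\jb{2^j(y-X)}^{-d-1},\qquad e_i(y)b_l(y)\le C2^{(m+1/2)(j-l)}\Theta_j(y),
\]
where the second bound uses \eqref{eq:product}. By \eqref{eq:slow} and the choice of $J$, these terms sum to at most $C\Theta_j(X)$. Hence $Z\le C\bar e_j\sum_{l\le j}b_l+C\Theta_j$ at $X$, which completes the proof.
\end{proof}

\paragraph{A bootstrap along trajectories.} Let $t_0\ge t_1$, and write $\tau=1+t-t_0$ and $\tau'=1+t'-t_0$. Let $n=n(t)$ be the largest integer with $\lambda_n\tau\ge1$. Then $r(t)\le2^{-n}<2r(t)$, and $n$ indexes the finest scale that has had time to relax. Put $a_j\coloneqq\min(1,\lambda_j\tau)$. For $\iota\in\{0,1\}$, define
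\[
Y_\iota\coloneqq\sum_j2^{-\iota j}a_je_j,\qquad S_\iota\coloneqq\sum_j2^{-\iota j}\lambda_je_j,\qquad\Theta\coloneqq\zeta+\sum_{j\le n}\Theta_j,\qquad G\coloneqq S_0+\zeta+\sqrt{\Theta/\tau}.
\]
Bernstein's inequality gives $e_j\le C2^{j(m+d/2)}\delta$. The series therefore converge uniformly on bounded time intervals, and $Y_\iota(t_0,\cdot)\le C\delta(t_0)$. Note also that $Y_0\le\tau S_0$.

\begin{lemma}\label{lem:boot}
There is $\alpha\in(0,\frac1{32m}]$ such that the following holds for every $\epsilon_1>0$ and all sufficiently large $t_0$. There is a Borel set $\mathcal G\subset B_R$ with $\mu_{t_0}(\mathcal G)\ge1-\epsilon$, such that every trajectory started in $\mathcal G$ at time $t_0$ stays in $B_{R+1}$. Along each such trajectory,
\[
I(t)\coloneqq Y_0(t)+\int_{t_0}^t(\tau'/\tau)^\alpha\,G(t')\,\dd t'
\]
is at most $\epsilon_1$ for all $t$ and tends to zero as $t\to\infty$.
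\end{lemma}

\begin{proof}
\emph{Step 1: summing over scales.} By \eqref{eq:high} and \eqref{eq:psido},
\[
\sum_{j>n}\lambda_je_j\le C\sqrt{\Theta/\tau},\quad\sum_ja_j\Theta_j\le C\Theta,\quad\sum_ja_j\bar e_j\le CY_0,\quad\sum_l2^{-\iota l}b_l\le C(S_\iota+\zeta).
\]
Multiply the inequality of Lemma~\ref{lem:shell} by $2^{-\iota j}a_j$ and sum over $j$. We use $\dot a_j=\lambda_j\mathbf 1_{j>n}$, and $2^{-\iota j}\le2^{-\iota l}$ for $l\le j$. The terms $C2^{-j}\lambda_j\bar e_j$ contribute at most
\[
C\sum_j2^{-(1+\iota)j}\lambda_je_j\le\tfrac{c_0}2S_\iota+C\zeta,
\]
because $e_j\le C_j\zeta$ for each of the finitely many $j$ with $C2^{-j}>c_0/2$. The strain terms contribute at most $CY_0(S_\iota+\zeta)$. Hence there is $y_0\in(0,1]$ such that, while $Y_0\le y_0$ and the trajectory is in $B_{R+1}$,
\begin{equation}\label{eq:Y}
\dot Y_\iota\le-\tfrac{c_0}4S_\iota+C\Theta+C2^{-\iota n}\sqrt{\Theta/\tau}.
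\end{equation}

\emph{Step 2: the mean cost.} For $z\in B_R$, let $T(z)$ be the first time at which $Y_0(t,X_t(z))\ge y_0$ or $X_t(z)\notin B_{R+1}$. Define
\[
\kappa(z)\coloneqq\int_{t_0}^{T(z)}\Theta(t,X_t(z))\,\dd t.
\]
Suppose that $x\in B_{R+1}$, $Y_0(t,x)\le1$ and $j\le n$. Choose a Schwartz function $\varsigma\ge\mathbf 1_{B_1}$ with Fourier support in $B_1$, and let $\varsigma_j=2^{jd}\varsigma(2^j\cdot)$. Then
\[
2^{jd}\mu_t(B(x,2^{-j}))\le\varsigma_j*(f+c\chi\pi)(x)\le C\sum_{i\le j}e_i(x)+C\le C.
\]
Tile space by cubes of diameter $2^{-j-1}$. A cube that contains such a point $x$ has $\mu_t$-mass at most $C$ times its volume. By \eqref{eq:slow}, $\Theta_j$ is comparable to its average on each cube. Therefore \eqref{eq:total} gives
\begin{equation}\label{eq:kappa}
\int_{B_R}\kappa\,\dd\mu_{t_0}\le\int_{t_0}^\infty\Big(\zeta+C\sum_j\int\Theta_j\,\dd x\Big)\dd t\le C\int_{t_0}^\infty\zeta\,\dd t .
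\end{equation}

\emph{Step 3: trajectories of small cost.} Let $\alpha=\min(\frac{c_0}8,\frac1{32m})$. Multiply \eqref{eq:Y}, with $\iota=0$, by $\tau^\alpha$ and integrate. Using $Y_0/\tau\le S_0$ and the Cauchy--Schwarz inequality, we get for $t<T(z)$
\begin{equation}\label{eq:I}
I(t)\le C\big(\tau^{-\alpha}\delta(t_0)+\kappa_t+\sqrt{\kappa_t}\big),\qquad\kappa_t\coloneqq\int_{t_0}^t(\tau'/\tau)^\alpha\,\Theta\,\dd t'\le\kappa(z).
\end{equation}
Next, $|u|\le\sum_l2^{-l}b_l\le C(S_1+\zeta)$ and $\int_{t_0}^\infty2^{-2n}\tau^{-1}\dd t\le C$. So \eqref{eq:Y} with $\iota=1$ gives
\[
|X_t(z)-z|\le C\big(\delta(t_0)+\kappa(z)+\sqrt{\kappa(z)}\big)\qquad\text{for }t<T(z).
\]
Let $\mathcal G=\{z\in B_R:\kappa(z)\le\epsilon_2\}$. Take $\epsilon_2$ small and $t_0$ large. For $z\in\mathcal G$ and $t<T(z)$ we then have $I\le\min(\epsilon_1,y_0/2)$ and $|X_t(z)-z|\le1/2$. By continuity, $T(z)=\infty$.

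Dominated convergence gives $\kappa_t\to0$, so $I(t)\to0$ by \eqref{eq:I}. Finally, \eqref{eq:kappa} and Markov's inequality give $\mu_{t_0}(B_R\setminus\mathcal G)\le\epsilon/2$ for large $t_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
Take $\mathcal G$ from Lemma~\ref{lem:boot}, with $\epsilon_1$ small, and fix $z\in\mathcal G$. Let $X=X_t(z)$, and let $b_l^*$ be the supremum of $b_l$ over $B(X,r(t))$. On this ball $u=v$. By \eqref{eq:slow}, \eqref{eq:high} and \eqref{eq:psido},
\[
\sum_{l\le n}b_l^*\le CG,\qquad b_l^*\le C2^{-(l-n)/4}G\quad(l>n).
\]
Also $|\nabla u_l(y)-\nabla u_l(X)|\le C\min(1,2^l|y-X|)\,b_l^*$ on the ball. Summing over $l$ gives
\begin{equation}\label{eq:holder}
|\nabla v_t(y)|\le CG(t),\qquad|\nabla v_t(y)-\nabla v_t(X)|\le CG(t)\Big(\frac{|y-X|}{r(t)}\Big)^{1/8}\qquad\text{for }y\in B(X,r(t)).
\end{equation}
Splitting time into intervals on which $\tau$ doubles, we get $\int_{t'}^tG\le C\epsilon_1(1+\log(\tau/\tau'))$ from Lemma~\ref{lem:boot}.

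Suppose now that $|X_t(z')-X_t(z)|\le r(t)/2$, and follow both trajectories backward. As long as their distance at time $t'$ is at most $r(t')$, Gr\"onwall's inequality gives, for $\epsilon_1$ small,
\[
|X_{t'}(z')-X_{t'}(z)|\le\tfrac34\,r(t)\,(\tau/\tau')^{1/(4m)}=\tfrac34\,r(t')\,(\tau'/\tau)^{1/(4m)}.
\]
The right side is less than $r(t')$, so the bound holds for all $t'\in[t_0,t]$. Taking $t'=t_0$ shows that $|z'-z|\to0$. By Liouville's formula and \eqref{eq:holder},
\[
\big|\log\det\nabla X_t(z')-\log\det\nabla X_t(z)\big|\le C\int_{t_0}^t(\tau'/\tau)^{1/(32m)}G(t')\,\dd t'\le CI(t)\to0 .
\]
This proves (a).

For $r\le1$, convolution with $\varphi_r$ is bounded in $\Op^0$, and convolution with $r^{2m}\varphi_r$ is bounded in $\Op^{-2m}$. Hence $|\varphi_{r(t)}*f_j|\le Ca_je_j$, and $|\varphi_{r(t)}*f|(X)\le CY_0\to0$. Near $X$ we have $\mu_t=f+c(t)\pi$, where $c(t)\to1$ and $\pi$ is smooth and bounded below. This proves (b).
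\end{proof}

\subsection{Proof of Theorem~\ref{thm:particles}}\label{app:particles}

We compute the joint density as in \citet{BBG25}, and compare it with the moving product law $\mu_t^{\otimes N}$ as in \citet{JW18}. The map $W$ preserves Assumption~\ref{ass:init}, which implies $\KL(\mu_0\|\pi)<\infty$. Write $v^N=v[\mu^N]$. In the new coordinate, one step of the algorithm is
\[
x_i\mapsto x_i+\eta\,v^N(x_i)+\eta^2\,\Xi_\eta(x_i,v^N(x_i)),
\]
where $\Xi_\eta$ is the Taylor remainder of $W$. In the original coordinate, the velocity is $O(\jb{\cdot}^{-q})$ and $\nabla^kW=O(\jb{\cdot}^{q+1-k})$. So $\Xi_\eta$ and its first derivatives are bounded for bounded second argument, uniformly in $\eta\le1$.

By Lemma~\ref{lem:basic}(b), the Jacobian of $(x_i)_i\mapsto(v^N(x_i))_i$ has operator norm at most $C$ and trace $\sum_i\dv v^N(x_i)+O(1)$. For $\eta\le\eta_0$, each step is therefore a diffeomorphism of $(\R^d)^N$, and its log-Jacobian is $\eta\sum_i\dv v^N(x_i)+O(\eta+N\eta^2)$. Extend the particle positions to be constant between steps. For all $0\le\eta\le\eta_0$ we then have
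\begin{equation}\label{eq:joint}
\log p_N^N\big(t,x_1(t),\dots,x_N(t)\big)=\sum_i\Big[\log\mu_0(x_i(0))-\int_0^t\dv v^N_{t'}(x_i(t'))\,\dd t'\Big]+O(t+N\eta t).
\end{equation}

Let $\bar x_i(t)=X_{0,t}(x_i(0))$, and write $\varepsilon_t$ for any quantity bounded by $Ce^{Ct}(N^{-1/2}+\eta)$. The $\bar x_i(t)$ are i.i.d.\ with law $\mu_t$, and $\mathsf b$ and $\dv_1\mathsf b$ are bounded and Lipschitz. The usual coupling and Gr\"onwall argument \citep{S91} thus gives, for $t'\le t$,
\[
\big(\E|x_i(t')-\bar x_i(t')|^2\big)^{1/2}+\E\big|\dv v^N_{t'}(x_i(t'))-\dv v_{t'}(\bar x_i(t'))\big|\le\varepsilon_t .
\]
Let $\tilde x_i$ be the mean-field trajectory that ends at $x_i(t)$ at time $t$. Then
\begin{equation}\label{eq:single}
\log\mu_t(x_i(t))=\log\mu_0(\tilde x_i(0))-\int_0^t\dv v_{t'}(\tilde x_i(t'))\,\dd t' .
\end{equation}
We have $\sup_{t'\le t}|\tilde x_i(t')-\bar x_i(t')|\le e^{Ct}|x_i(t)-\bar x_i(t)|$. Since velocities are bounded, we also have $|\tilde x_i(0)-x_i(0)|\le Ct$. Assumption~\ref{ass:init} and the Cauchy--Schwarz inequality now give
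\[
\E\big|\log\mu_0(\tilde x_i(0))-\log\mu_0(x_i(0))\big|\le\varepsilon_t.
\]
Subtract the sum of \eqref{eq:single} over $i$ from \eqref{eq:joint} and take expectations. This yields $\KL(p_N^N(t)\|\mu_t^{\otimes N})\le N\varepsilon_t$.

Relative entropy with respect to a product measure is superadditive. By exchangeability, $\KL(p^N_k(t)\|\mu_t^{\otimes k})\le N\varepsilon_t/\lfloor N/k\rfloor\le2k\varepsilon_t$. Pinsker's inequality and the bound $\|\mu_t^{\otimes k}-\pi^{\otimes k}\|_{\TV}\le k\|\mu_t-\pi\|_{\TV}$ give the first assertion. The second follows from it and Theorem~\ref{thm:main}.\qed

\end{document}
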